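# Minimax-Optimal Reliability in Constrained Batch Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy learned from a fixed dataset is deployed without a trial run, so we need to know how far its return can fall below that of the behavior policy. For their CDC algorithm, Fakoor et al. bound this shortfall by $H^2(C_\lambda+\sqrt{V/n})^{1/2}$, where $H$ is the effective horizon, $V$ the dimension of the policy class, $n$ the number of transitions and $C_\lambda$ an implicit constant. We determine the best possible guarantee of this kind. For classes of pseudo-dimension $V$, a new policy penalty achieves shortfall $O\big(H\varepsilon+H^{3/2}\sqrt{V\log(eH)/n}\big)$ with any bounded critic and no bound on the likelihoods. The approximation error $\varepsilon$ is measured by a discrepancy that characterizes the worst-case loss of return. A lower bound matches both terms up to universal constants, including the logarithm, even for algorithms that use rewards and next states. The likelihood penalty provably attains neither term.

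## 1 Introduction

Batch reinforcement learning (RL) is meant for applications where experiments are costly and an acceptable policy $\pi_b$ is already in use. Before replacing $\pi_b$, one wants assurance that the new policy is not much worse. Value estimates are a poor basis for this assurance, because they can be badly wrong outside the data.

Fakoor, Mueller, Asadi, Chaudhari and Smola [1] give a guarantee that does not depend on them. Their algorithm CDC learns from one-step transitions and adds a log-likelihood penalty of weight $\lambda$ to the policy update. With $H=1/(1-\gamma)$, their Theorem 2 states that the learned policy satisfies, with probability at least $1-\delta$,

$$J(\hat\pi)\ \ge\ J(\pi_b)-r^*H^2\sqrt{C_\lambda+\sqrt{(V-\log\delta)/n}}.\tag{1}$$

The critic only has to be bounded, and $\pi_b$ need not lie in the policy class.

Later work on imitation learning [2, 3], combined with robust density estimation [7, 8], improves the exponents in (1) to $H^{3/2}$ and $n^{-1/2}$ when there is no critic. That route passes through the Hellinger distance, which loses in two ways. Its approximation term can be the square root of the optimal one, and its estimation term carries a factor $\sqrt{\log(n/V)}$.

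This paper removes both losses and shows that nothing more can be gained. We identify the discrepancy between one-step distributions that governs the loss of return (Lemma 1). We build a penalty that controls it for every bounded critic (Theorem 1), and we prove a matching lower bound (Theorem 2). We also sharpen (1) for unmodified CDC (Theorem 3) and show that its penalty cannot reach the optimal rate (Proposition 1).

## 2 Background

Consider an MDP with discount factor $\gamma\in[0,1)$, initial distribution $\mu_0$ and expected discounted return $J$. Policies $\pi(a|s)$ are densities with respect to a $\sigma$-finite measure on actions, and $\int$ denotes integration against that measure.

Let $d$ be the normalized discounted state occupancy of $\pi_b$. For a function $f(s,a)$ write

$$f(s,\pi)=\int f(s,a)\pi(a|s),\qquad P_\pi f=\mathbb E_{s\sim d}f(s,\pi),\qquad P=P_{\pi_b}.$$

We write $P_n$ for the empirical average over the dataset. The letters $c,C,C_0,C_1$ denote positive universal constants, and $c,C$ may change between occurrences. We assume the following.

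- **(A1)** The dataset consists of $n$ independent transitions $(s_i,a_i,r_i,s_i')$ with $s_i\sim d$ and $a_i\sim\pi_b(\cdot|s_i)$. This is the sampling model used in the proof of (1).
- **(A2)** The class $\Pi$ has pseudo-dimension (VC-subgraph dimension) at most $V\ge1$, as a class of functions of $(s,a)$. For measurability we take $\Pi$ countable. It need not contain $\pi_b$.
- **(A3)** Rewards satisfy $|r|\le r^*$. The critic satisfies $|Q|\le B$ and may depend on the data in any way.

The full-batch policy update of CDC is

$$\hat\pi\in\arg\max_{\pi\in\Pi}\ P_nQ(\cdot,\pi)+\lambda P_n\log\pi.\tag{2}$$

### 2.1 A Horizon-Aware Discrepancy

The usual measures of distance from $\pi_b$ are

$$\ell_1(\pi)=\mathbb E_d\!\int|\pi-\pi_b|,\qquad h^2(\pi)=\mathbb E_d\!\int(\sqrt\pi-\sqrt{\pi_b})^2,\qquad K(\pi)=\mathbb E_d\,\mathrm{KL}(\pi_b\|\pi).$$

Over $H$ steps, small frequent errors accumulate like $\sqrt H$, while large rare errors accumulate like $H$. The first measure overcharges the former kind, and the other two overcharge the latter. We use instead

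$$\kappa(\pi)=\sup_{|f|\le1}\frac{|(P_\pi-P)f|}{1/H+Pf^2},\qquad \varepsilon_\Pi=\inf_{\pi\in\Pi}\kappa(\pi).\tag{3}$$

**Lemma 1.** *For every policy $\pi$:*

*(a) $|J(\pi)-J(\pi_b)|\le 8r^*H\min\{1,\kappa(\pi)\}$.*

*(b) $\kappa(\pi)\le H\ell_1(\pi)$, and $\min\{1,\kappa(\pi)\}\le2\sqrt H\,h(\pi)\le2\sqrt{HK(\pi)}$.*

*(c) Let $\gamma\ge1/2$. For any $d,\pi_b,\pi$, the state can be augmented by a memory, ignored by both policies, to give an MDP with the same $P$, $P_\pi$ and $\kappa(\pi)$ in which $J(\pi_b)-J(\pi)\ge c\,r^*H\min\{1,\kappa(\pi)\}$.*

Thus, for each pair of policies, $\kappa$ gives the best bound that their one-step distributions can support, up to a constant. All proofs are in the appendix.

## 3 Methods

We would like to penalize $\kappa$, but it depends on the unknown $\pi_b$ and involves all bounded functions. We control it through comparisons between members of $\Pi$.

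### 3.1 Policy Regularization

For a scale $\tau\in\mathcal T=\{\frac12,\frac14,\frac18,\dots\}$, let $\psi_\tau(u)$ be $u/\tau$ clipped to $[-1,1]$. Given $\pi,\pi'\in\Pi$, and with $0/0=0$, set

$$f=\psi_\tau\!\Big(\frac{\pi'-\pi}{\pi'+\pi}\Big),\qquad T_\tau(\pi,\pi')=\frac1n\sum_{i=1}^n\Big[f(s_i,a_i)-\frac{f(s_i,\pi)+f(s_i,\pi')}2\Big].$$

This statistic is antisymmetric, and large values favor $\pi'$. Say that $\pi$ *passes* at scale $\tau$ if $T_\tau(\pi,\pi')\le\tau/H$ for all $\pi'\in\Pi$. The penalty is

$$\Omega(\pi)=\inf\{\tau\in\mathcal T:\ \pi\text{ passes at every scale in }\mathcal T\text{ that is at least }\tau\},\qquad\inf\emptyset=\infty.$$

It depends only on the data, $\Pi$ and $\gamma$.

### 3.2 Algorithm and Guarantees

Keep the value update of CDC, or any other value update, and replace (2) by

$$\hat\pi\in\arg\max_{\pi\in\Pi}\ P_nQ(\cdot,\pi)-\frac\lambda H\,\Omega(\pi)^2.\tag{4}$$

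Any policy within $\lambda/n$ of the supremum is an acceptable output. If $\Omega\equiv\infty$, any member of $\Pi$ is acceptable. Define

$$e_n=\sqrt{\frac{H\,\big(V\log(eH)+\log(1/\delta)\big)}n}.$$

**Theorem 1.** *Under (A1)–(A3), both of the following hold with probability at least $1-\delta$.*

*(a) Every $\pi\in\Pi$ satisfies $|J(\pi)-J(\pi_b)|\le Cr^*H\big(\Omega(\pi)+\varepsilon_\Pi+e_n\big)$.*

*(b) For all $\lambda>0$ and all critics with $|Q|\le B$, every output of (4) satisfies*

$$J(\hat\pi)\ \ge\ J(\pi_b)-Cr^*H\Big(\varepsilon_\Pi+e_n+\frac{B\sqrt H}\lambda\Big).$$

One event covers all critics and all $\lambda$. The bound therefore holds for every iterate and after any tuning on the same data. The last term is at most $e_n$ once $\lambda\ge B\sqrt{n/V}$.

**Remark 1 (The penalty is no harsher than KL near $\pi_b$).** Fix $\pi\in\Pi$ with $\kappa(\pi)+e_n\le c$. Lemmas 1(b) and 3 give $\Omega(\pi)^2/H\le C(K(\pi)+e_n^2/H)$ with probability at least $1-\delta$.

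**Remark 2 (Vapnik's dimension).** The dimension cited in [1] is Vapnik's: the VC dimension of the level sets $\{\log\pi>b\}$, $\pi\in\Pi$, $b\in\mathbb R$. It differs from pseudo-dimension in general. Suppose $V$ bounds this dimension instead, and $|\log\pi|\le L$ on $\Pi$ with $L\ge1$, as in [1]. Then Theorem 1 holds with

$$e_n=\sqrt H\,\Big[\big(VL\log(en)/n\big)^{1/3}+\big(\log(1/\delta)/n\big)^{1/2}\Big].$$

So both exponents in (1) improve under its original hypotheses as well. The proof is in Appendix A.2.

**Theorem 2.** *Let $\gamma\ge1/2$, $V\ge27$, $n\ge1$, $\delta\le1/16$ and $\varepsilon\in[0,1]$. There is a finite class $\Pi$ of pseudo-dimension at most $V$, on a finite state space with two actions, with the following property. For every algorithm that maps the dataset to a policy $\hat\pi\in\Pi$, there are an MDP and a behavior policy with $\varepsilon_\Pi\le\varepsilon$ such that*

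$$\Pr\Big[J(\hat\pi)\le J(\pi_b)-c\,r^*H\min\{1,\ \varepsilon+e_n\}\Big]>\delta.$$

*If $V\ge C\log(nH)$, the same holds for algorithms that output arbitrary history-dependent policies. Algorithms may be randomized in both cases.*

The shortfall never exceeds $2r^*H$. In this range of parameters, Theorems 1 and 2 therefore show that the minimax shortfall is of order exactly $r^*H\min\{1,\varepsilon+e_n\}$. The factor $\log H$ arises because the decisions that matter may be a $1/H$ fraction of the data, and isolated transitions need not reveal which ones they are.

The next result concerns CDC with no change to the algorithm.

**Theorem 3.** *Assume (A1)–(A3), and $|\log\pi|\le L$ on $\Pi$ with $L\ge1$. With probability at least $1-\delta$, for all $\lambda>0$ and all critics with $|Q|\le B$, every maximizer of (2) satisfies*

$$J(\hat\pi)\ \ge\ J(\pi_b)-Cr^*H^{3/2}\sqrt{\inf_{\pi\in\Pi}K(\pi)+\frac{B^2}{\lambda^2}+\frac{L\,(V\log(en)+\log(1/\delta))}n}.$$

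## 4 Related Work

Safe improvement has been studied in tabular MDPs [6] and with function approximation. ATAC [5] has a shortfall of order $H^2n^{-1/2}$, assuming that $\pi_b\in\Pi$ and that the critic class contains the value functions of the policies in $\Pi$. Foster, Block and Misra [2] analyze log-loss cloning from trajectories in Hellinger distance and give two-point lower bounds for stochastic experts. Rohatgi et al. [3] handle misspecification using $\rho$-estimators. Xu, Yuan and Zhan [4] prove KL oracle inequalities for finite classes, and Theorem 3 uses a Bernstein argument of the same standard type.

For VC-subgraph classes, $\rho$-estimators satisfy $h^2(\hat\pi)\lesssim\inf_\Pi h^2+V\log(en/V)/n$ [7, 8]. This gives the strongest guarantee we know how to derive from earlier work. It appears in the second row below, where $\delta$ is constant and universal factors are dropped.

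| Result | Shortfall divided by $r^*$ |
|---|---|
| CDC [1] | $H^2\big(C_\lambda+\sqrt{V/n}\big)^{1/2}$ |
| Hellinger route [2, 3, 7, 8], no critic | $H^{3/2}\inf_\Pi h+H^{3/2}\sqrt{V\log(en/V)/n}$ |
| Theorem 1 with $\lambda\ge B\sqrt{n/V}$, matched by Theorem 2 | $H\varepsilon_\Pi+H^{3/2}\sqrt{V\log(eH)/n}$ |

Whenever the second row is nontrivial we have $n/V\ge H$. By Lemma 1(b), the third row is then at least as good in each term.

Several ingredients are borrowed. Estimation from pairwise tests goes back to Le Cam and Birgé [12], and clipped likelihood ratios to Huber [10]. Suresh [11] uses the ratio $(\pi'-\pi)/(\pi'+\pi)$. The centering of $T_\tau$, and its analysis around one fixed comparator, follow Baraud [9]. The choice of scale is in the spirit of Lepski's method. Lemma 1(a) combines the performance difference lemma [15] with the telescoping of variances familiar from [16]. Lemma 1(c) is a bound on total variation between product measures, a quantity characterized in general by Avital et al. [13]. Theorem 2 hides latent states by random relabeling, as in [14], and uses Ingster's second-moment method. Its confidence term is a two-point argument as in [2].

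## 5 Examples

We now show that the gap between Theorems 1 and 3 comes from the likelihood penalty itself.

**Setup.** Fix $\gamma\ge1/2$, and let the actions be $\pm1$. The action $y$ taken in the initial state $s_0$ is remembered forever. Later states are $(y,x)$, with $x$ drawn afresh and uniformly from $[0,1]$. The reward is $1$ in states with $y=1$ and $0$ otherwise.

For $t\in[0,1/2]$ and an interval $I$, let $\pi_{t,I}$ have mean action $-t$ at $s_0$, mean action $1/2$ when $x\in I$, and mean action $0$ elsewhere. Take $\pi_b=\pi_{0,\emptyset}$. Then $|\log\pi_{t,I}|\le\log4$ and

$$J(\pi_b)-J(\pi_{t,I})=\gamma Ht/2.\tag{5}$$

**Proposition 1.** *Suppose $B/\lambda\le n^{-1/2}$. With probability tending to one as $n\to\infty$, for every critic with $|Q|\le B$, update (2) behaves as follows.*

*(a) For each $\varepsilon\in(0,1]$, on a class of two policies with $\varepsilon_\Pi\le\varepsilon$, its shortfall is at least $H\sqrt\varepsilon/16$.*

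*(b) On a class depending on $n$ that contains $\pi_b$ and has $V\le3$, its shortfall is at least $cH^{3/2}\sqrt{\log(n)/n}$.*

On the same instances and at fixed confidence, Theorem 1 gives $O(H\varepsilon)+o(1)$ and $O(H^{3/2}\sqrt{\log(eH)/n})$ respectively. Taking $Q=0$ shows that both separations apply to log-loss behavior cloning.

## 6 Discussion

With one-step data and an untrusted critic, the achievable reliability is now known up to constants for algorithms that output a member of $\Pi$. It is also known for all algorithms when $V\ge C\log(nH)$. We leave open the rate for unrestricted outputs at smaller $V$, and we do not claim that the dependence on $\lambda$ is optimal. The lower bound does not cover complete trajectories or assumptions that make the critic accurate.

The results are statistical. Evaluating $\Omega$ requires a maximization over $\Pi$, for which we give no efficient method. Like (1), our bounds concern the policy $\hat\pi$ itself, and not the best-of-$N$ action rule used in the experiments of [1].

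## Appendix A: Proofs and Additional Theory

### A.1 Proof of Lemma 1

Write $\kappa=\kappa(\pi)$.

**(a)** Rescale rewards affinely to $[0,1]$, which costs a factor $2r^*$. We show that the gap is at most $4H\min\{1,\kappa\}$. This is trivial for $\kappa>1/4$, so assume $\kappa\le1/4$.

Put $q=Q^\pi/H$, $v=q(\cdot,\pi)$ and $f=q-v$. Then $q,v\in[0,1]$ and $P_\pi f=P_\pi(vf)=0$. The performance difference lemma [15] gives $J(\pi_b)-J(\pi)=H^2Pf$.

The Bellman equation and convexity give $q(s,a)^2\le1/H+\gamma\,\mathbb E[v(s')^2|s,a]$. Also $d=(1-\gamma)\mu_0+\gamma d'$, where $d'$ is the law of the next state under $P$. Hence $Pq^2\le1/H+Pv^2$.

Let $W=1/H+Pf^2$. By (3), both $|Pf|$ and $|P(vf)|$ are at most $\kappa W$. Since $f^2=q^2-v^2-2vf$, we obtain $W\le2/H+2\kappa W$, so $W\le4/H$. Therefore $H^2|Pf|\le4H\kappa$.

**(b)** The first bound is immediate. The identity

$$\pi-\pi_b=(\sqrt\pi-\sqrt{\pi_b})^2+2\sqrt{\pi_b}\,(\sqrt\pi-\sqrt{\pi_b})$$

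gives $|(P_\pi-P)f|\le h^2+2h\sqrt{Pf^2}$. As $2\sqrt{Pf^2}\le\sqrt H(1/H+Pf^2)$, we get $\kappa\le Hh^2+\sqrt Hh$. This implies the second bound, and $h^2\le K$ is standard.

**(c)** Let $m=\lfloor H\rfloor$. Draw each $s_t$ independently from $d$, and let the memory record the first $m$ state-action pairs. The memory is independent of the current pair. Averaging $f$ over it preserves the numerator in (3) and does not increase the denominator, so $\kappa$ is unchanged.

From time $m$ on, pay $r^*$ whenever the record lies in a set $E$. Since $\gamma^m\ge1/4$, the best $E$ gives a gap of at least $\frac14r^*H\,\mathrm{TV}(P^{\otimes m},P_\pi^{\otimes m})$.

Assume $\kappa>0$. Choose $f_0$ with $|f_0|\le1$ and $(P_\pi-P)f_0\ge\frac\kappa2(1/H+Pf_0^2)$, and set $f=f_0/(1+HPf_0^2)$. Then $Pf^2\le1/H$ and $(P_\pi-P)f\ge\kappa/(2H)$. By (3), every $g$ with $|g|\le|f|$ satisfies $|(P_\pi-P)g|\le2\kappa/H$. This extends to complex $g$ by rotating and taking real parts.

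Let $\xi=\min\{1/2,1/(4\kappa)\}$, $\varphi=Pe^{\mathrm i\xi f}$ and $\varphi'=P_\pi e^{\mathrm i\xi f}$. From $|\sin x-x|\le|x|^3/6$, $|e^{\mathrm ix}-1|\le|x|$ and $\cos x\ge1-x^2/2$,

$$\frac{\xi\kappa}{3H}\le|\varphi'-\varphi|\le\frac{2\xi\kappa}H,\qquad|\varphi|^m\ge\Big(1-\frac1{8H}\Big)^m\ge\frac78.$$

Thus $w=\varphi'/\varphi-1$ satisfies $\xi\kappa/(3H)\le|w|\le1/m$. The binomial expansion gives

$$|(1+w)^m-1|\ge m|w|-\big(e^{m|w|}-1-m|w|\big)\ge m|w|/4.$$

Hence $2\,\mathrm{TV}(P^{\otimes m},P_\pi^{\otimes m})\ge|\varphi'^m-\varphi^m|\ge c\,\xi\kappa\ge c\min\{1,\kappa\}$. ∎

### A.2 Proof of Theorem 1

Say that a countable class $\mathcal G$ of functions into $[-1,1]$ has *entropy bound* $\Phi$ if its covering numbers satisfy $\log N(\eta,\mathcal G,L^2(R))\le\Phi(\eta)$ for all probability measures $R$ and all $\eta\in(0,1]$. We require $\Phi(\eta)\ge\log(e/\eta)$, and $\Phi(t\eta)\le2t^{-3/2}\Phi(\eta)$ for $t\in(0,1]$. We use two standard facts.

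- **(F1)** A class of pseudo-dimension at most $V$ has entropy bound $CV\log(e/\eta)$ [17, Theorem 2.6.7].
- **(F2)** Suppose $Pg^2\le\alpha\le1$ on $\mathcal G$, and put $\Lambda=\Phi(\sqrt\alpha)+x$. With probability at least $1-e^{-x}$, we have $\sup_{g\in\mathcal G}|(P_n-P)g|\le C(\sqrt{\alpha\Lambda/n}+\Lambda/n)$.

Fact (F2) combines the expectation bound [18, Theorem 2.1] with Bousquet's inequality [19]. The entropy integral up to $\sqrt\alpha$ is at most $C\sqrt{\alpha\Phi(\sqrt\alpha)}$ by our conditions on $\Phi$.

Three operations change $\Phi$ by at most a universal factor:

- composition with a fixed function whose Lipschitz constant is universal;
- multiplication by arbitrary scalars in $[0,1]$;
- averaging, $g\mapsto g(\cdot,\bar\pi)$, for a fixed policy $\bar\pi$.

For the last operation, use a cover in $L^2(R\otimes\bar\pi)$ and Jensen's inequality.

**Lemma 2.** *Let $\mathcal G$ have entropy bound $\Phi$, and let $\theta,\alpha\in(0,1]$. If $n\theta^2\alpha\ge C_1(\Phi(\sqrt\alpha)+x)$, then with probability at least $1-e^{-x}$,*

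$$|(P_n-P)g|\le\theta(\alpha+Pg^2)\quad\text{for all }g\in\mathcal G.$$

*Proof.* The functions $g/\sqrt{1+Pg^2/\alpha}$ have second moment at most $\alpha$ and entropy bound $C\Phi$. By (F2), their deviations are at most $\theta\alpha$ when $C_1$ is large. Undo the scaling and use $\sqrt y\le y$ for $y\ge1$. ∎

**Lemma 3.** *Fix $\bar\pi\in\Pi$, and suppose $\tau_*\in\mathcal T$ satisfies $\tau_*\ge40\kappa(\bar\pi)+C_0e_n$. With probability at least $1-\delta$, at every scale $\tau\ge\tau_*$, the policy $\bar\pi$ passes, and every $\pi\in\Pi$ that passes satisfies*

$$\kappa(\pi)\le12\tau,\qquad P_n\!\int|\pi-\bar\pi|\le6\tau/\sqrt H.$$

*Proof.* Fix $\tau=2^j\tau_*\in\mathcal T$ with $j\ge0$. For $\pi\in\Pi$ define

$$u=\frac{\pi-\bar\pi}{\pi+\bar\pi},\qquad f=\psi_\tau(u),\qquad D(s)=f(s,\pi)-f(s,\bar\pi)=\int(\pi+\bar\pi)\,uf\ \in[0,2].$$

Put $\bar D=PD$ and $\hat D=P_nD$. Since $uf\ge\tau f^2$,

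$$P_{\bar\pi}f^2\le\bar D/\tau.\tag{6}$$

*Step 1: entropy.* At each point $(s,a)$, both $u$ and $f$ are nondecreasing functions of $\pi(a|s)$. So the classes $\{u\}$ and $\{f\}$ have pseudo-dimension at most $V$.

Since $\int(\bar\pi-\pi)=0$,

$$D(s)=\int(1-f)(\bar\pi-\pi)=\int G(u)\,\bar\pi,\qquad G(u)=\frac{-2u\,(1-\psi_\tau(u))}{1-u},$$

where $G(u)=0$ for $u\ge\tau$. Both integrands vanish where $\bar\pi=0$.

We have $|G|\le2$. The function $u(1-\psi_\tau(u))$ is bounded by $2$ and is $3$-Lipschitz, and $1-u\ge1/2$ for $u\le\tau$. Hence the Lipschitz constant of $G$ is bounded independently of $\tau$. It follows that $\{f\}$, $\{f(\cdot,\bar\pi)\}$ and $\{D/2\}$ all have entropy bound $CV\log(e/\eta)$.

*Step 2: concentration.* Let $x=\log(6\cdot2^j/\delta)$. Apply Lemma 2 to the first two classes with $(\theta,\alpha)=(\tau/40,1/H)$, and to the third with $(\theta,\alpha)=(1/2,\tau/(2H))$. Its conditions hold for large $C_0$, because

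$$\frac{n\tau^2}H\ge C_0^2\,4^j\big(V\log(eH)+\log(1/\delta)\big)\quad\text{and}\quad\tau\log\frac{2eH}\tau\le2\log(eH).$$

The failure probabilities sum to at most $\delta$ over the three classes and all $j$. Outside this event, for all $\pi\in\Pi$,

$$|(P_n-P)f|\le\frac\tau{40}\Big(\frac1H+Pf^2\Big),\qquad|(P_n-P)f(\cdot,\bar\pi)|\le\frac\tau{40}\Big(\frac1H+P_{\bar\pi}f^2\Big),\tag{7}$$

and $|\hat D-\bar D|\le\frac12(\tau/H+\bar D)$. The last bound implies

$$\tau/H+\bar D\le2(\tau/H+\hat D).\tag{8}$$

*Step 3: the tests.* Write $\bar\kappa=\kappa(\bar\pi)\le\tau/40$ and $W=1/H+Pf^2$. Applying (3) to $f^2$ and using (6) gives $W\le1/H+\bar D/\tau+\bar\kappa W$. Hence $W\le2(1/H+\bar D/\tau)$. Let

$$Z=P_n\big[f-f(\cdot,\bar\pi)\big]=(P_n-P)f+(P-P_{\bar\pi})f-(P_n-P)f(\cdot,\bar\pi).$$

The middle term is at most $\bar\kappa W$ in absolute value. By (6)–(8),

$$|Z|\le\frac{5\tau}{40}\Big(\frac1H+\frac{\bar D}\tau\Big)\le\frac14\Big(\frac\tau H+\hat D\Big).$$

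Thus $T_\tau(\bar\pi,\pi)=Z-\hat D/2\le\tau/(4H)$ for all $\pi$, and $\bar\pi$ passes. If $\pi$ passes, then $\hat D/2-Z=T_\tau(\pi,\bar\pi)\le\tau/H$. Together with (8), this gives

$$\hat D\le5\tau/H,\qquad\bar D\le11\tau/H.\tag{9}$$

*Step 4: from one test function to all.* Let $|g|\le1$. Where $|u|\ge\tau$, we have $|ug|\le uf$. Where $|u|<\tau$, we have $|ug|\le uf+\tau g^2/4$ and $\pi+\bar\pi\le4\bar\pi$. So at every state,

$$\int|\pi-\bar\pi|\,|g|\le D(s)+\tau\int g^2\bar\pi.\tag{10}$$

Take $g\equiv H^{-1/2}$ and average over the data. By (9), this gives the second claim.

For the first claim, put $W_g=1/H+Pg^2$. By (3), $P_{\bar\pi}g^2\le Pg^2+\bar\kappa W_g$. Averaging (10) over $d$ therefore gives

$$|(P_\pi-P)g|\le\bar\kappa W_g+\frac{11\tau}H+\tau\big(Pg^2+\bar\kappa W_g\big)\le12\tau W_g.\qquad∎$$

*Proof of Theorem 1.* Choose $\bar\pi$ with $\kappa(\bar\pi)\le\varepsilon_\Pi+e_n$. If $40\kappa(\bar\pi)+C_0e_n>1/2$, both claims follow from $|J|\le r^*H$. Otherwise take the smallest $\tau_*$ allowed in Lemma 3, so that $\tau_*\le C(\varepsilon_\Pi+e_n)$. Work on the event of that lemma, on which $\Omega(\bar\pi)\le\tau_*$.

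If $\Omega(\pi)<\infty$, then $\pi$ passes at scale $\tau=\max\{\Omega(\pi),\tau_*\}$. So $\kappa(\pi)\le12\tau$, and Lemma 1(a) gives part (a).

For part (b), compare the objective (4) at $\hat\pi$ and at $\bar\pi$. This shows $\Omega(\hat\pi)<\infty$, and with $\tau=\max\{\Omega(\hat\pi),\tau_*\}$,

$$\frac\lambda H(\tau^2-\tau_*^2)\le B\,P_n\!\int|\hat\pi-\bar\pi|+\frac\lambda n\le\frac{6B\tau}{\sqrt H}+\frac\lambda n.$$

Since $H/n\le\tau_*^2$, we get $\tau\le2\tau_*+6B\sqrt H/\lambda$. Now use $\kappa(\hat\pi)\le12\tau$ and Lemma 1(a). ∎

*Proof of Remark 2.* Only Steps 1 and 2 change. With $M=\lceil4L/\eta\rceil$, the function $\log\pi$ is uniformly within $\eta/2$ of

$$-L+\frac\eta2\sum_{l=1}^M\mathbf 1\{\log\pi>-L+l\eta/2\}.$$

Cover each indicator to accuracy $1/M$ using (F1). This bounds the log covering number of $\{\log\pi\}$ at radius $\eta$ by $\Phi_0(\eta)=CV(L/\eta)\log(eL/\eta)$.

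Since $u=\tanh(\frac12\log(\pi/\bar\pi))$, the first two classes have entropy bound $C\Phi_0(\tau\eta)$, and the third has entropy bound $C\Phi_0(\eta)$. With $v=\tau/\sqrt H$, all three conditions in Step 2 follow from $nv^2\ge C(\Phi_0(v)+x)$. This holds for the stated $e_n$ and large $C_0$, because $2^jC_0e_n/\sqrt H\le v\le1/2$, which also implies $L/v\le n$. ∎

### A.3 Proof of Theorem 2

Take $r^*=1$. We prove a separate lower bound for each of the dimension, approximation and confidence terms. The theorem follows by using the class that corresponds to the largest term.

**The MDP.** Let $\beta=1-\gamma^3\in[1/H,3/H]$ and $m=\lfloor1/\beta\rfloor\in[H/6,H]$. The parameters are integers $k,N\ge1$, a bias $t\in(0,1/2]$, a vector $\omega\in[m]^k$, a function $\chi:\{0,1\}^k\to\{\pm1\}$, and a bijection

$$\sigma:\{\text{new},\text{good},\text{bad}\}\times[N]\to[3N].$$

The actions are $\pm1$, and the process cycles through phases $0,1,2$. A state consists of its phase and a *label* $\sigma(y,U)$. Here $y$ is the current *type*, and $U$ is drawn uniformly from $[N]$ afresh at each step. A phase-1 state also contains a *cell* $x\in[k]\times[m]$ and a fresh uniform $z\in\{0,1\}^k$. The $k$ cells $(j,\omega_j)$ are called *critical*.

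- The process starts in phase 0 with type new.
- On entering phase 1 with type new, the cell is uniform on the critical cells. With any other type, it has the law $\zeta$ defined by $\beta\,\mathrm{Unif}(\text{critical cells})+(1-\beta)\zeta=\mathrm{Unif}([k]\times[m])$. This is a probability distribution because $\beta\le1/m$.
- On leaving phase 1, type new becomes good if $a=\chi(z)$, and bad otherwise. Types never change in any other way.
- The reward is $1$ in phase 2 with type good, and $0$ otherwise.

The label determines the type, so this is an MDP. The behavior policy $\pi_{\omega,\chi}$ has mean action $t\chi(z)$ in critical cells and is uniform elsewhere.

For any policy $\hat\pi$, let $\hat c$ be the mean of $a\chi(z)$ at time 1 when it is deployed. Then

$$J(\pi_b)-J(\hat\pi)=\frac{\gamma^2}{2\beta}(t-\hat c),\qquad\frac{\gamma^2}{2\beta}\ge\frac H{24}.\tag{11}$$

**The data.** Let $X$ be the dataset with its labels deleted. Under $d$, given phase 0 or given phase 1, the type is new with probability $\beta$. So the cell in any transition of $X$ is uniform. In phase 2 the reward is Bernoulli with mean $(1+t)/2$, whatever $\omega$ and $\chi$ are.

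Let $\mathbb P_0$ be the law obtained from that of $X$ by making the phase-1 actions uniform and changing nothing else. It does not depend on $(\omega,\chi)$. Relative to it, each transition has likelihood ratio

$$1+t\,a\,\chi(z)\,\mathbf 1\{\text{phase }1,\ x\text{ critical}\}.\tag{12}$$

Phase 1 has probability $\gamma/(1+\gamma+\gamma^2)\le1/3$.

Draw $\sigma$ uniformly. Let $\mathcal E$ be the event that the $2n$ variables $U$ in the data, and the first two in a deployment run, are all distinct. Choose $N$ so large that $\Pr(\mathcal E^c)\le t/8$. The event $\mathcal E$ is independent of $(\omega,\chi,X)$. Given $\mathcal E$, the $2n+2$ labels form a uniform tuple of distinct elements, independent of $(\omega,\chi,X)$. They can then be treated as internal randomness of the algorithm.

**The main estimate.** Draw $\omega$ uniformly. Independently draw $i\in\{0,1\}^k$ uniformly and take $\chi=\chi_i$, where $\chi_i(z)=(-1)^{i\cdot z}$. Let $\bar a(x,z)$ be the mean action of $\hat\pi$ at time 1, given the two deployment labels. Put

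$$Z_i=\max_x\big|\mathbb E_z[\bar a(x,z)\chi_i(z)]\big|.$$

Parseval's identity gives $\sum_iZ_i^2\le R^2$ with $R^2=km$. If $\hat\pi$ is always of the form $\pi_{\omega',\chi_{i'}}$, we may take $R=t$. Suppose that

$$\frac{nt^2}{km}\le\log\Big(1+\frac m4\Big)\qquad\text{and}\qquad R\,(5/8)^{k/2}\le\frac t8.\tag{13}$$

Let $\mathcal L_i$ be the likelihood ratio of $X$ given $i$, averaged over $\omega$. Two independent copies of $\omega$ agree in $Y\sim\mathrm{Bin}(k,1/m)$ coordinates. By (12) and (13),

$$\mathbb E_0\mathcal L_i^2\le\mathbb E\Big(1+\frac{t^2Y}{km}\Big)^n\le\Big(1+\frac{e^{nt^2/(km)}-1}m\Big)^k\le(5/4)^k.$$

By Cauchy–Schwarz,

$$\mathbb E|\hat c|\le\Pr(\mathcal E^c)+2^{-k}\sum_i\mathbb E_0[\mathcal L_iZ_i]\le\frac t8+(5/4)^{k/2}\,2^{-k/2}R\le\frac t4.$$

By Markov's inequality and (11), the shortfall is at least $Ht/48$ with probability at least $1/2$. The same then holds for some fixed $(\sigma,\omega,i)$.

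**Dimension term.** Take $k=\lfloor V/3\rfloor\ge9$, $\Pi=\{\pi_{\omega,\chi_i}\}_{\omega,i}$, and

$$t^2=\min\big\{1/4,\ km\log(1+m/4)/n\big\}\ \ge\ c\min\{1,\ HV\log(eH)/n\}.$$

Here $\varepsilon_\Pi=0$. Consider $M$ state-action pairs, of which $M_j$ have their cell in row $j$. The class has at most $2^k\prod_j(M_j+1)\le(2+2M/k)^k$ distinct restrictions to them. This is less than $2^M$ when $M>3k$, so the pseudo-dimension is at most $V$.

The first condition in (13) holds by construction. For outputs in $\Pi$, the second holds because $(5/8)^{9/2}<1/8$. For arbitrary outputs, $R^2/t^2\le5knH$, so it holds once $V\ge C\log(nH)$.

**Approximation term.** For $\varepsilon>0$, let $\Pi$ contain only the uniform policy, and take $t=\varepsilon/2$. Lemma 1(b) gives $\varepsilon_\Pi\le Ht/(3m)\le\varepsilon$. The class no longer restricts $k$. For large $k$, both conditions in (13) hold with $R^2=km$.

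**Confidence term.** Take $k=1$, $\omega_1=1$, and let $\chi$ be a uniformly random constant sign. Let $\Pi$ consist of the two resulting behavior policies, and set

$$t^2=\min\big\{1/4,\ m\log(1/(8\delta))/n\big\}.$$

Now fix $\sigma$ on type new, randomize it on the other two types, and keep the labels of type new in $X$. Given $\mathcal E$, the remaining labels again carry no information. The two laws of $X$ differ only through the actions in the critical cell, so their KL divergence is at most

$$\frac n{3m}\,t\log\frac{1+t}{1-t}\le\frac{nt^2}m\le\log\frac1{8\delta}.$$

We have $\hat c=\chi\bar a$, where the overall mean action $\bar a$ at time 1 is a function of $\hat\pi$ alone. The Bretagnolle–Huber inequality states that $\mathbb P(A)+\mathbb P'(A^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}$ for every event $A$. With $A=\{\bar a\le0\}$, it gives $\Pr(\hat c\le0)\ge2\delta\Pr(\mathcal E)>\delta$.

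On this event the shortfall is at least $Ht/24$, and we may again fix $(\sigma,\chi)$. Finally, $\log(1/(8\delta))\ge\frac14\log(1/\delta)$ for $\delta\le1/16$. ∎

### A.4 Proof of Theorem 3

Let $\alpha=C(V\log(en)+\log(1/\delta))/n$ with $C$ large. We may assume $\alpha\le1$ and $\inf_\Pi K<\infty$, since otherwise the claim is trivial. Choose $\bar\pi$ with $\bar K:=K(\bar\pi)\le\inf_\Pi K+1/n$. For $\pi\in\Pi$ put $\ell=\log(\pi/\bar\pi)$, so that $|\ell|\le2L$ and $P\ell=\bar K-K(\pi)$.

Let $\phi(x)=\min\{x^2,|x|\}$. Since $\phi(x)\le3(e^x-1-x)$, we have $P\phi(\log(\pi/\pi_b))\le3K(\pi)$. Also $\phi(x-y)\le4\phi(x)+4\phi(y)$ and $\ell^2\le2L\phi(\ell)$. Therefore

$$P\ell^2\le24L\,(K(\pi)+\bar K).$$

Apply Lemma 2 to $\{\ell/(2L)\}$ with $\theta=1/24$. With probability at least $1-\delta/2$, for all $\pi\in\Pi$,

$$P_n\ell\le\tfrac32\bar K-\tfrac12K(\pi)+L\alpha.\tag{14}$$

Next let $g(s)=\frac12\int|\pi-\bar\pi|=\int(1-\pi/\bar\pi)_+\,\bar\pi$. This is the $\bar\pi$-average of a $2$-Lipschitz function of $u=(\pi-\bar\pi)/(\pi+\bar\pi)$. Apply Lemma 2 with $\theta=1$, and then Pinsker's inequality. With probability at least $1-\delta/2$, for all $\pi\in\Pi$,

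$$P_ng\le2Pg+\alpha\le2\sqrt{K(\pi)+\bar K}+\alpha.$$

At $\pi=\hat\pi$, optimality in (2) gives

$$-P_n\ell\le\frac{2B}\lambda P_ng\le\frac14\big(K(\hat\pi)+\bar K\big)+\frac{17B^2}{\lambda^2}+\alpha.$$

Combining this with (14) yields $K(\hat\pi)\le7\bar K+68B^2/\lambda^2+8L\alpha$. Parts (a) and (b) of Lemma 1 finish the proof. ∎

### A.5 Proof of Proposition 1

Note that $d(s_0)=1/H$.

**(a)** Take $|I|=\varepsilon/H$, $t=\sqrt\varepsilon/4$ and $\Pi=\{\pi_{0,I},\pi_{t,\emptyset}\}$. Then $\varepsilon_\Pi\le H\ell_1(\pi_{0,I})\le\varepsilon$. However,

$$K(\pi_{t,\emptyset})=-\frac{\log(1-t^2)}{2H}\le\frac\varepsilon{16H}<\frac{\gamma\varepsilon}{2H}\log\frac43=K(\pi_{0,I}).$$

Since $B/\lambda\to0$, the law of large numbers shows that (2) selects $\pi_{t,\emptyset}$ with probability tending to one. Apply (5).

**(b)** Take $t^2=H\log(n)/(8n)$. Let $\Pi$ consist of $\pi_b$ and all $\pi_{t,I}$ where $I$ has rational endpoints. This class has at most $12$ restrictions to any four points, so $V\le3$.

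With probability tending to one, at least $n/4$ sampled states differ from $s_0$. Sort them by $x$ and split them into consecutive blocks of length $\lceil\frac12\log_2n\rceil$. Independently for each block, all of its actions equal $+1$ with probability at least $1/(2\sqrt n)$. So such a block exists with probability tending to one. Choose $I$ to contain exactly the samples of this block.

Compare $\pi_{t,I}$ with $\pi_b$ in the objective (2) multiplied by $n/\lambda$.

- The block contributes at least $\frac12\log_2(n)\log\frac32\ge\frac14\log n$.
- The samples at $s_0$ contribute a sum with mean at least $-nt^2/H=-\frac18\log n$ and variance $O(\log n)$.
- The critic contributes at most $n^{-1/2}(nt+O(\log n))=O(\sqrt{\log n})$ in absolute value, since $H$ is fixed.

By Chebyshev's inequality, the total is positive with probability tending to one. The maximizer is then some $\pi_{t,I'}$, and (5) gives the claim. ∎
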